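# A sharp threshold for self-interacting chains with discontinuous kernels

Claude

*Autonomous unpublished manuscript*

We study chains on the positive integers whose transition kernel is a function of their occupation measure, with no continuity assumed on this function. The kernels have Dobrushin coefficient at most $\lambda$, and the target law $\Pi(x)$ is of order $x^{-1/\beta}$, where $\lambda,\beta\in(0,1)$. If $\lambda+\beta>1$, we construct kernels which all leave $\Pi$ invariant and for which the occupation measure almost surely fails to converge to $\Pi$. If $\lambda+\beta\leqslant1$, we prove almost-sure convergence, provided the invariant law is a log-Lipschitz and weakly contracting function of the occupation measure. If $\lambda+\beta<1$ and all the kernels leave $\Pi$ invariant, the worst $\mathbb L^p$ error on a bounded test function has the exact order $n^{-(1-\beta)/2}$.

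**Keywords:** self-interacting chain; Dobrushin coefficient; relative entropy; adaptive Monte Carlo; lower bound; phase transition

## 1. Introduction

Del Moral & Miclo (2004), abbreviated DM below, study chains which move at time $n$ according to a kernel $K_{S_n}$, where $S_n$ is their occupation measure. Their main result rests on three conditions:

- the kernels mix (hypothesis 3.1 of DM);
- the kernels and their invariant laws are Lipschitz functions of the measure (hypothesis 3.2);
- the invariant law is a weak contraction, with constant $\Lambda<1$ (hypothesis 4.1).

They obtain almost-sure convergence, and $\mathbb L^p$ errors which decay with exponent $\frac12\wedge(1-\Lambda)$.

We ask how much of this survives without the continuity of the kernels. A rule which sees the present position can pick, among kernels with the right invariant law, one that pushes the chain where it likes. But $S_n$ forgets the order of the visits, so it is not clear that a rule based on $S_n$ can locate the chain. For power-law targets we determine exactly when it can do so well enough to prevent convergence.

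### (a) The framework

Let $E=\{1,2,\dots\}$, let $\mathcal P(E)$ be the set of probabilities on $E$, and put $\|m\|=\sum_x|m(x)|$. We write $\mathcal F$ for the set of functions on $E$ bounded by $1$, with the $\sigma$-field generated by the evaluations. Given Markov kernels $(K_m)_{m\in\mathcal P(E)}$ and an arbitrary law for $X_0$, the self-interacting chain is defined by

$$
\mathbb P[X_{n+1}=y\mid\mathcal T_n]=K_{S_n}(X_n,y),\qquad S_n=\frac1{n+1}\sum_{0\leqslant k\leqslant n}\delta_{X_k},
$$

where $\mathcal T_n=\sigma(X_0,\dots,X_n)$. Fix $\lambda,\beta\in(0,1)$ and a probability $\Pi$ such that, for some constant $C_0$,

$$
\forall x\in E,\qquad C_0^{-1}x^{-1/\beta}\leqslant\Pi(x)\leqslant C_0\,x^{-1/\beta}.\tag{1.1}
$$

**Hypothesis 1.1.** *For all $m,x,y$, we have $\|K_m(x,\cdot)-K_m(y,\cdot)\|\leqslant2\lambda$.*

This is hypothesis 3.1 of DM for total variation, with one step. Each $K_m$ then has a unique invariant law $\varpi(m)$. Our only other assumption concerns these laws.

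**Hypothesis 1.2.** *There are $L\geqslant0$, $\Lambda\in[0,1)$ and non-negative measures $(\gamma_f)_{f\in\mathcal F}$ on $\mathcal F$, of mass at most $\Lambda$, such that for all $m,m'$, $x$ and $f$,*

$$
\varpi(m)(x)\leqslant e^{L\|m-m'\|}\varpi(m')(x),\qquad
|\varpi(m)[f]-\Pi[f]|\leqslant\int|m[h]-\Pi[h]|\,\gamma_f(\mathrm dh).
$$

The second inequality is hypothesis 4.1 of DM at the fixed point $\Pi=\varpi(\Pi)$. If every $K_m$ leaves $\Pi$ invariant, which we write $\varpi\equiv\Pi$, hypothesis 1.2 holds with $L=\Lambda=0$.

**Theorem 1.3.** *Assume (1.1) and put $r=(1-\beta)/2$.*

(i) *If $\lambda+\beta\leqslant1$, then under hypotheses 1.1 and 1.2, $\|S_n-\Pi\|\to0$ almost surely.*

(ii) *If $\lambda+\beta<1$, then under the same hypotheses, for every $p\geqslant1$ and $n\geqslant2$,*

$$
\sup_{f\in\mathcal F}\mathbb E\big[|S_n[f]-\Pi[f]|^p\big]^{1/p}\leqslant C_p\,n^{-(r\wedge(1-\Lambda))},
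$$

*with an additional factor $\ln n$ when $r=1-\Lambda$.*

(iii) *For all $\lambda$ and $\beta$, there are kernels satisfying hypothesis 1.1 with $\varpi\equiv\Pi$, a function $f\in\mathcal F$ and $c>0$ such that, for every initial law and all large $n$,*

$$
\mathbb E[S_n[f]]-\Pi[f]\geqslant c\,n^{-r}.
$$

(iv) *If $\lambda+\beta>1$, there are kernels satisfying hypothesis 1.1 with $\varpi\equiv\Pi$, and a finite non-empty set $A$ such that, for every initial law,*

$$
\liminf_{n\to\infty}\mathbb P[X_n\in A]\geqslant2\Pi(A),\qquad\limsup_{n\to\infty}S_n(A)\geqslant2\Pi(A)\quad\text{a.s.}
$$

The examples in (iii) and (iv) satisfy hypotheses 3.1 and 4.1 of DM, with $\Lambda=0$, and the second half of their hypothesis 3.2. Only the continuity of the kernels is missing. The transition is abrupt: for $\varpi\equiv\Pi$ and fixed $\beta$, the optimal exponent equals $r$ for every $\lambda<1-\beta$, and convergence is lost for every $\lambda>1-\beta$. We do not determine the order of the error when $\lambda+\beta=1$.

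The threshold has a simple origin. The invariance of $\Pi$ allows the chain to be sent from $x$ to states of size about $x^{1/(1-\beta)}$, which multiplies the number of digits by $1/(1-\beta)$. Hypothesis 1.1 allows this move with probability $\lambda$. When $\lambda/(1-\beta)>1$, very long integers can be reached often enough to record in $S_n$ which visits are recent.

### (b) Earlier work and plan of the paper

General convergence theorems for adaptive chains usually require consecutive kernels to be close, at least on average. This is the diminishing adaptation of Roberts & Rosenthal (2007) and the waning adaptation of Laitinen & Vihola (2024); see also Fort *et al.* (2011). Fort *et al.* (2016) allow a discontinuous update of the parameter but keep Hölder kernels. Chimisov *et al.* (2018) avoid continuity by adapting more and more rarely. Under a Dobrushin condition, no closeness is needed if the kernels are chosen independently of the chain (Laitinen & Vihola 2024, § 7). None of these results covers theorem 1.3. The counterexamples we know, such as those of Roberts & Rosenthal (2007), let the adaptation see the latest moves, and we know of no earlier threshold of this kind.

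Several ideas are borrowed. Paying for information with the entropy of a memory is the standard analysis of Maxwell's demon (Bennett 1982; Mandal & Jarzynski 2012). Related entropy arguments appear in Nash (1958) and Kaimanovich & Vershik (1983). The use of rare large jumps to keep the past readable is reminiscent of Frisch *et al.* (2019).

Section 2 establishes an entropy estimate, from which § 3 derives (i) and (ii). The examples proving (iii) and (iv) occupy §§ 4 and 5. Appendix A shows how to read the visit counts from $S_n$, and Appendix B discusses the hypotheses. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. An entropy method

Let $\mathcal N$ be the set of finitely supported vectors $N$ of non-negative integers indexed by $E$. We write $|N|$ for the sum of the coordinates and $e_x$ for the unit vectors. Suppose we are given kernels $P_N$ and probabilities $\pi_N$ such that $P_N$ satisfies the bound of hypothesis 1.1, leaves $\pi_N$ invariant, and

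$$
e^{-2L}\Pi\leqslant\pi_N\leqslant e^{2L}\Pi,\qquad\pi_N\leqslant e^{2L/(|N|+1)}\pi_{N+e_x}.\tag{2.1}
$$

A *count-driven chain* is a sequence $(Y_k)_{k\geqslant1}$ in which the law of $Y_1$ is at most $\pi_0/(1-\lambda)$, and the law of $Y_{k+1}$ given the past is $P_{N_k}(Y_k,\cdot)$. Here $N_k=e_{Y_1}+\dots+e_{Y_k}$ and $N_0=0$. For $f\in\mathcal F$, put

$$
\Delta_n=\sum_{1\leqslant k\leqslant n}\big(f(Y_k)-\pi_{N_{k-1}}[f]\big).
$$

**Proposition 2.1.** *Uniformly in $f\in\mathcal F$ and in the count-driven chain, $\mathbb E[\Delta_n^2]=O(n^{1+\beta})$ if $\lambda+\beta<1$, and $\mathbb E[\Delta_n^2]=o(n^2)$ if $\lambda+\beta=1$.*

### (a) The entropy balance

We write $H$ for Shannon entropy and $\mathrm{Ent}(\cdot|\cdot)$ for relative entropy. We use the following known fact (Cohen *et al.* 1993; Del Moral *et al.* 2003): a kernel $P$ which satisfies the bound of hypothesis 1.1 also satisfies

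$$
\mathrm{Ent}(\mu P|\nu P)\leqslant\lambda\,\mathrm{Ent}(\mu|\nu)\quad\text{for all probabilities }\mu,\nu.\tag{2.2}
$$

Put $\ell=-\ln\Pi$. Invariance and (2.1) give

$$
P_N(x,y)\leqslant\pi_N(y)/\pi_N(x)\leqslant e^{4L}\,\Pi(y)/\Pi(x).\tag{2.3}
$$

Hence $P_N[e^{(1-s)\ell}]\leqslant Ce^{\ell}$ for any fixed $s\in(\beta,1)$. By Jensen's inequality and induction, $\mathbb E[\ell(Y_k)]<\infty$ for each $k$. All the entropies below are therefore finite.

Fix $n\geqslant2$. Let $\alpha(N,y)$ be $f(y)-\pi_N[f]$ rounded towards zero to a multiple of $1/n$, and set

$$
A_k=\sum_{1\leqslant i\leqslant k}\alpha(N_{i-1},Y_i),\qquad W_k=(N_k,A_k).
$$

Then $|A_n-\Delta_n|\leqslant1$, and $A_n$ takes at most $4n^2+1$ values. Let $u_k$ and $v_k$ be the conditional laws of $Y_k$ and $Y_{k+1}$ given $W_k$, and define

$$
I_k=\mathbb E[\mathrm{Ent}(u_k|\pi_{N_k})],\qquad J_k=\mathbb E[\mathrm{Ent}(v_k|\pi_{N_k})].
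$$

**Lemma 2.2.** *We have*

$$
(1-\lambda)\sum_{k<n}J_k\leqslant\lambda H(N_n)+C\ln n,\tag{2.4}
$$

$$
\mathbb E[\Delta_n^2]\leqslant Cn\Big(1+\sum_{k<n}\mathbb E\big[\|v_k-\pi_{N_k}\|^2\big]\Big).\tag{2.5}
$$

*Proof.* For $k\geqslant1$ we have $v_k=u_kP_{N_k}$, so $J_k\leqslant\lambda I_k$ by (2.2). Also $J_0\leqslant-\ln(1-\lambda)$.

The pairs $(W_k,Y_{k+1})$ and $(W_{k+1},Y_{k+1})$ determine each other, so they have the same entropy. Consequently

$$
\begin{aligned}
I_{k+1}-J_k&=H(Y_{k+1}|W_k)-H(Y_{k+1}|W_{k+1})+\mathbb E\Big[\ln\frac{\pi_{N_k}(Y_{k+1})}{\pi_{N_{k+1}}(Y_{k+1})}\Big]\\
&\leqslant H(W_{k+1})-H(W_k)+\frac{2L}{k+1}.
\end{aligned}
$$

Summing over $k<n$ gives

$$
\sum_{k<n}J_k\leqslant J_0+\lambda\Big(\sum_{k<n}J_k+H(W_n)+2L(1+\ln n)\Big).
$$

Since $H(W_n)\leqslant H(N_n)+\ln(4n^2+1)$, this proves (2.4).

Conditioning on $W_k$, we next obtain

$$
\mathbb E[A_{k+1}^2]\leqslant\mathbb E[A_k^2]+2\,\mathbb E\big[|A_k|(\|v_k-\pi_{N_k}\|+1/n)\big]+4.
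$$

Let $T$ be the sum in (2.5) and $M^2=\max_{k\leqslant n}\mathbb E[A_k^2]$. By the Cauchy–Schwarz inequality, $M^2\leqslant2M(\sqrt{nT}+1)+4n$, and (2.5) follows. ∎

### (b) Below the threshold

Assume $\lambda+\beta<1$. Choose $s\in(\beta,1-\lambda)$ and put $b=s/(1-s)$, so that $\lambda b<1-\lambda$. Define

$$
t_x=n\Pi(x),\qquad w_x=t_x\vee t_x^s,\qquad g(x)=\ln(1+1/w_x).
$$

The entropy of $N_n$ is at most its cross-entropy with respect to independent geometric variables of means $w_x$. That is,

$$
H(N_n)\leqslant\sum_x\ln(1+w_x)+\sum_{k<n}\mathbb E[g(Y_{k+1})].
$$

The variational inequality $v[g]\leqslant b\,\mathrm{Ent}(v|\pi)+b\ln\pi[e^{g/b}]$ and (2.1) give

$$
\sum_{k<n}\mathbb E[g(Y_{k+1})]\leqslant b\sum_{k<n}J_k+be^{2L}\sum_xt_x\big((1+1/w_x)^{1/b}-1\big).
$$

Each term of the last sum is at most $C(1\wedge t_x^s)$, because $s/b=1-s$. By (1.1) and $s>\beta$,

$$
\sum_x\big(\ln(1+w_x)+1\wedge t_x^s\big)\leqslant C\sum_x\ln(1+t_x^s)\leqslant Cn^\beta\int_0^\infty\ln(1+Cu^{-s/\beta})\,\mathrm du\leqslant Cn^\beta.
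$$

Inserting these bounds in (2.4), we get $(1-\lambda-\lambda b)\sum_{k<n}J_k\leqslant Cn^\beta$. Pinsker's inequality and (2.5) now prove the first part of proposition 2.1.

### (c) At the threshold

Assume $\lambda+\beta=1$. We first show that

$$
\sup_k\mathbb E\big[\sqrt{\ln Y_k}\big]\leqslant C.\tag{2.6}
$$

By (1.1), $\Pi(\ell>u)\leqslant\sum_y(e^{-u}\wedge C_0y^{-1/\beta})\leqslant Ce^{-\lambda u}$. Then (2.3) gives $P_N(x,\{\ell>u\})\leqslant Ce^{\ell(x)-\lambda u}$. So $(\ell-\ell(x)/\lambda)^+$ has a bounded mean under $P_N(x,\cdot)$. Moreover, $P_N(x,\cdot)$ is the sum of $P_N(x,\cdot)\wedge\pi_N$ and a measure of mass at most $\lambda$. Therefore

$$
P_N[\sqrt\ell\,](x)\leqslant\pi_N[\sqrt\ell\,]+\lambda\sqrt{\ell(x)/\lambda}+C\leqslant\sqrt\lambda\,\sqrt{\ell(x)}+C.
$$

Iterating this inequality yields (2.6).

Fix an integer $M\geqslant3$. Write $J_k$ as the expected sum over $x$ of the non-negative terms $v_k\ln(v_k/\pi_{N_k})-v_k+\pi_{N_k}$. Let $J_k'$ and $J_k''$ be the contributions of $x\leqslant M$ and $x>M$. If $\mu_k$ is the law of $Y_{k+1}$, Jensen's inequality gives

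$$
J_k''\geqslant\sum_{x>M}\mu_k(x)\ln\frac{\mu_k(x)}{e^{2L+1}\Pi(x)}.
$$

The vector $N_n$ is determined by its first $M$ coordinates and the variables $Y_k\mathbf 1_{\{Y_k>M\}}$, so

$$
H(N_n)\leqslant M\ln(n+1)+\sum_{k<n}\sum_{x>M}\mu_k(x)\ln\frac e{\mu_k(x)}.
$$

Insert both bounds in (2.4). Since $\lambda+\beta=1$ and $\Pi(x)^\beta\leqslant C/x$, we get

$$
\beta\sum_{k<n}J_k'\leqslant(M+C)\ln(n+1)+\sum_{k<n}\sum_{x>M}\mu_k(x)\ln\frac C{x\mu_k(x)}.
$$

The inequality $\mu\ln(z/\mu)\leqslant z$ shows that

$$
\mu_k(x)\ln\frac C{x\mu_k(x)}\leqslant\frac C{x\ln^2x}+2\mu_k(x)\ln\ln x.
$$

By (2.6), the sum over $x>M$ is thus at most a number $\epsilon_M$ which tends to zero as $M\to\infty$, uniformly in $k$ and in the chain.

Finally, $v\ln(v/\pi)-v+\pi\geqslant(\sqrt v-\sqrt\pi)^2$ and $\|v-\pi\|=2\sum_x(\pi(x)-v(x))^+$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[\|v_k-\pi_{N_k}\|^2\big]\leqslant CJ_k'+C\,\Pi(\{x>M\})^2.
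$$

We use this in (2.5), divide by $n^2$, and let $n$ and then $M$ tend to infinity. This completes the proof of proposition 2.1. ∎

## 3. $\mathbb L^p$ and almost-sure convergence

We return to the self-interacting chain, under hypotheses 1.1 and 1.2 and with $\lambda+\beta\leqslant1$. For $f\in\mathcal F$, put

$$
\Gamma_n=\sum_{1\leqslant k\leqslant n}\big(f(X_k)-\varpi(S_{k-1})[f]\big).
$$

**Lemma 3.1.** *There are numbers $a_n\geqslant1$, independent of $f$, such that*

$$
\forall m\geqslant0,\ \forall k\leqslant n,\qquad\mathbb E\big[|\Gamma_{m+k}-\Gamma_m|\ \big|\ \mathcal T_m\big]\leqslant a_n.
$$

*They satisfy $a_n=o(n)$, and $a_n=O(n^{1-r})$ if $\lambda+\beta<1$.*

*Proof.* We use the splitting technique of Nummelin (1978). The measure $K_S(x,\cdot)\wedge\varpi(S)$ has mass at least $1-\lambda$. So $K_S(x,\cdot)=(1-\lambda)\nu+\lambda\nu'$ for probabilities $\nu,\nu'$ with $\nu\leqslant\varpi(S)/(1-\lambda)$. Realize the steps after time $m$ by tossing independent coins, and let $\tau\geqslant m$ be the first time from which $\nu$ is used. The mean of $\tau-m$ is $\lambda/(1-\lambda)$.

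Given $\tau$ and $X_0,\dots,X_\tau$, the sequence $(X_{\tau+k})_{k\geqslant1}$ is count-driven, with

$$
P_N=K_{m_N},\qquad\pi_N=\varpi(m_N),\qquad m_N=\frac{(\tau+1)S_\tau+N}{\tau+1+|N|}.
$$

Indeed, $\|m_N-\Pi\|\leqslant2$ and $\|m_{N+e_x}-m_N\|\leqslant2/(|N|+1)$, so hypothesis 1.2 implies (2.1). The steps up to time $\tau$ contribute at most $2(\tau-m)$, and proposition 2.1 bounds the rest. ∎

*Proof of theorem 1.3(i).* Fix $n$. The variables $|\Gamma_{(j+1)n}-\Gamma_{jn}|$ are bounded and have conditional means at most $a_n$. The strong law for bounded martingale differences gives $\limsup_k|\Gamma_k|/k\leqslant a_n/n$ almost surely. Hence $\Gamma_k/k\to0$.

Put $\bar S_n=n^{-1}\sum_{k<n}\varpi(S_k)$. We have shown that $S_n(x)-\bar S_n(x)\to0$ almost surely for each $x$. Since $\bar S_n\leqslant e^{2L}\Pi$, dominated convergence gives $\|S_n-\bar S_n\|=2\sum_x(\bar S_n(x)-S_n(x))^+\to0$. Hypothesis 1.2 implies $\|\varpi(m)-\Pi\|\leqslant\Lambda\|m-\Pi\|$. Therefore $\limsup\|S_n-\Pi\|$ is at most $\Lambda$ times itself, and so vanishes. ∎

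*Proof of theorem 1.3(ii).* We first apply the John–Nirenberg argument (see Garsia 1973). By lemma 3.1, $\mathbb E[|\Gamma_\tau-\Gamma_\sigma|\mid\mathcal T_\sigma]\leqslant2a_n$ for stopping times $\sigma\leqslant\tau\leqslant n$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $\Gamma$ has moved by at least $4a_n$ from $\Gamma_{\tau_j}$. Markov's inequality gives $\mathbb P[\tau_j\leqslant n]\leqslant2^{-j}$. Since

$$
|\Gamma_n|\leqslant(4a_n+2)\,\#\{j\geqslant0:\tau_j\leqslant n\},
$$

the $\mathbb L^p$ norm of $\Gamma_n$ is at most $C_pn^{1-r}$.

Let $\mathcal E_n$ be the supremum to be estimated and $y_n=\sum_{k<n}\mathcal E_k$. Hypothesis 1.2 and Minkowski's inequality give

$$
(n+1)\mathcal E_n\leqslant C_p(n+1)^{1-r}+\Lambda y_n.\tag{3.1}
$$

Thus $y_{n+1}\leqslant(1+\Lambda/(n+1))y_n+C_p(n+1)^{-r}$. Divide by $\prod_{i\leqslant n+1}(1+\Lambda/i)$, which is of order $n^\Lambda$, and sum, as in lemma A 1 of DM. We find that $y_n$ is $O(n^{1-r})$, $O(n^\Lambda\ln n)$ or $O(n^\Lambda)$ according as $\Lambda+r$ is less than, equal to or greater than $1$. Substituting in (3.1) ends the proof. ∎

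## 4. An example of slow convergence

From now on, $N_n=(n+1)S_n$ is the vector of visit counts of $X$. In both examples we define kernels $K_N$ indexed by $N\in\mathcal N\setminus\{0\}$, with the property

$$
K_N(x,y)=\Pi(y)\quad\text{for all }N,\text{ all }x\text{ and all odd }y\geqslant y_0,\tag{4.1}
$$

for some $y_0$. If $m$ has finite support and rational weights, let $N(m)$ be the smallest non-zero element of $\mathcal N$ proportional to $m$, and set $K_m=K_{N(m)}$. For other $m$, set $K_m(x,\cdot)=\Pi$. Lemma A 1 in Appendix A shows that

$$
\mathbb P[N(S_n)\neq N_n]\leqslant Ce^{-cn^\beta}.\tag{4.2}
$$

We now prove theorem 1.3(iii). The parity of the number of visits to a block of rare states will serve as one bit of memory. This bit records the recent position of a slowly rotating phase. Comparing it with the present phase gives some information on the last step, which is then turned into a bias.

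### (a) The kernels

Choose non-zero functions $\xi,f\in\mathcal F$ with $\Pi[\xi]=\Pi[f]=0$, supported by $\{1,3\}$ and $\{2,4\}$ respectively. Put $\epsilon=\frac12\wedge\lambda\Pi(6)$. For a large constant $R>6$ and $j\geqslant0$, let $B_j$ be the set of even integers in $[R2^{\beta j},R2^{\beta(j+1)})$. These sets are disjoint and non-empty. Put

$$
\rho_j=\Pi(B_j),\qquad\omega_j=\sqrt{\rho_j}.
$$

By (1.1), $\omega_j$ is of order $2^{-jr}$, and each point of $B_j$ has mass at most $C_0R^{-1/\beta}2^{-j}$.

For $2^j\leqslant|N|<2^{j+1}$, define

$$
V=\{x\in B_j:N(x)>0\},\quad\phi=\omega_j\sum_x\xi(x)N(x),\quad\sigma=(-1)^{N(B_j)},
$$

together with $Z=\sigma\cos\phi$ and $Z'=\sigma\sin\phi$. The kernel is

$$
\begin{aligned}
K_N(x,y)=\Pi(y)&+\epsilon\,\mathbf 1_{\{Z<0\}}\big(\mathbf 1_V(x)-\Pi(V)\big)\big(\Pi(y|B_j)-\delta_6(y)\big)\\
&+\epsilon\,Z'\,\xi(x)f(y)\Pi(y).
\end{aligned}
$$

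Each perturbation sums to zero in $y$ and has $\Pi$-mean zero in $x$. Since $\Pi(V)\leqslant\rho_j$, the choice of $\epsilon$ ensures $K_N(x,\cdot)\geqslant(1-\lambda)\Pi$. So $K_N$ is a Markov kernel which leaves $\Pi$ invariant and satisfies hypothesis 1.1. Property (4.1) holds with $y_0=1$. In particular, the variables $\xi(X_k)$, $k\geqslant1$, are independent and identically distributed.

### (b) The bias

Fix a large $j$ and drop it from the notation. Define $V_n,\phi_n,\sigma_n,Z_n,Z_n'$ from $N_n$, using the parameters of this $j$, and put $z_n=\mathbb E[Z_n]$. Consider times $n$ with $2^j\leqslant n+1<2^{j+1}$. By (4.2), the step from $n$ uses $K_{N_n}$ outside an event of probability $O(\rho^2)$. All error terms below are uniform in $j$ and $n$.

At every time $k$ we have $\mathbb P[X_{k+1}\in B]\leqslant\rho+\frac12\mathbb P[X_k\in B]$. Hence $\mathbb P[X_k\in B]\leqslant2\rho+2^{-k}$. Since $2^j\rho\to\infty$, the expected number of visits to $B$ up to time $2^{j+1}$ is at most $2^{j+3}\rho$. We fix $R$ so large that this implies

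$$
\mathbb E[\Pi(V_n)]\leqslant\rho/100.
$$

We also have $|z_n-z_{n-1}|=O(\omega)$. Finally, $n\omega^2\to\infty$, so

$$
\mathbb E[|Z_{n-1}|]\geqslant\mathbb E[\cos^2\phi_{n-1}]\geqslant\tfrac12-\tfrac12\big|\Pi[e^{2\mathrm i\omega\xi}]\big|^{n-1}\geqslant\tfrac25.
$$

The present state has been visited, so $\mathbf 1_{V_n}(X_n)=\mathbf 1_B(X_n)$. Under $K_{N_n}$, the chain therefore steps into $B$ with probability

$$
\rho+\epsilon\,\mathbf 1_{\{Z_n<0\}}\big(\mathbf 1_B(X_n)-\Pi(V_n)\big)\geqslant\rho/2.
$$

Such a step changes the sign of $Z$ and leaves $\phi$ fixed. As $\Pi[\sin\omega\xi]=O(\omega^3)$, it follows that

$$
z_{n+1}=(1-\gamma)z_n+2\epsilon\,\mathbb E\big[Z_n^-\big(\mathbf 1_B(X_n)-\Pi(V_n)\big)\big]+O(\omega^3),
$$

where $\gamma=2\rho+\Pi[1-\cos\omega\xi]\in[2\rho,3\rho]$. For $n\geqslant2^j$, the same description of the previous step gives

$$
\mathbb E[Z_n^-\mathbf 1_B(X_n)]\geqslant\frac\rho2\,\mathbb E[Z_{n-1}^+]-O(\rho^2)\geqslant\frac\rho4\Big(\frac25+z_n\Big)-O(\omega^3).
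$$

Combining these estimates, we obtain for large $j$

$$
z_{n+1}\geqslant(1-\gamma')z_n+\epsilon\rho/6,\qquad\gamma'=\gamma-\epsilon\rho/2\in[\rho,3\rho].
$$

Hence, for $n\geqslant2^j$ in our range,

$$
z_n\geqslant\epsilon/18-2(1-\rho)^{n-2^j}.\tag{4.3}
$$

If $\xi(X_n)\neq0$, then $\sigma_n=\sigma_{n-1}$. Thus

$$
\mathbb E[\xi(X_n)Z_n'\mid\mathcal T_{n-1}]=\sigma_{n-1}\Pi[\xi\sin(\phi_{n-1}+\omega\xi)]=\omega\,\Pi[\xi^2]Z_{n-1}+O(\omega^2).
$$

The last term of the kernel now yields

$$
\mathbb E[f(X_{n+1})]=\epsilon\,\Pi[f^2]\,\Pi[\xi^2]\,\omega z_{n-1}+O(\omega^2).
$$

By (4.3), this is at least $c\omega_j$, except at the first $O(1/\rho_j)$ times of the range, where it is at least $-C\omega_j$. Summing over the ranges gives

$$
(n+1)\,\mathbb E[S_n[f]]\geqslant cn^{1-r}-Cn^r.
$$

Since $r<\frac12$ and $\Pi[f]=0$, theorem 1.3(iii) is proved. ∎

## 5. An example of non-convergence

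We now prove theorem 1.3(iv). Certain states are arranged in levels, and a visit to one of them leaves a mark which can be read from the counts. When a level carries few marks, all its marked states can be sent to the next level without violating the invariance of $\Pi$. The chain then climbs much more often than $\Pi$ predicts. To prevent marks from accumulating, the chain occasionally jumps from a high level to a state whose digits list the marks of a lower level, and this visit erases them.

### (a) The kernels

Put $a=1/\beta$. Since $\lambda>1-\beta$, we can choose

$$
\frac1\lambda<\theta<\frac a{a-1},\qquad\frac1\theta<\rho<\lambda'<\lambda,\qquad0<\epsilon<\frac12\wedge\big(a-(a-1)\theta\big).
$$

Define $\kappa\in(0,1)$ by $\rho=\theta^{-\kappa}$. The levels are indexed by $i\geqslant i_0$, where $i_0$ is taken large enough for all the estimates below. Neither $i_0$ nor the constants depend on the initial condition, and the constants do not depend on $i_0$.

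Let $b_i=\lceil\theta^i\rceil$ and $G_i=\lceil2^{\epsilon b_i}\rceil$. *Level* $i$ is the set $E_i$ of multiples of $4$ in $[2^{b_i},2^{b_i+1})$. Its points have mass of order $2^{-ab_i}$, and $\Pi(E_i)$ is of order $2^{-(a-1)b_i}$.

For a non-empty $U\subset E_i$, write the elements of $U$ in binary and in increasing order, each followed by the digit $2$, and append $G_i$ further digits $2$. Read this word in base $3$ as an integer $z$, and put $w(U)=4z+2$. The map $w$ is injective, and

$$
2^{G_i}\leqslant w(U)\leqslant2^{3b_i(|U|\vee G_i)}.\tag{5.1}
$$

We call $w(U)$ a *code* of level $i$. The codes of level $i$ have total mass at most $C2^{-(a-1)G_i}$.

Put $\varphi(y)=\{y\}$ if $y$ lies in a level, $\varphi(w(U))=U$, and $\varphi(y)=\varnothing$ otherwise. The set $M(N)$ of *marked* states is the symmetric difference of the sets $\varphi(y)$ over all $y$ with $N(y)$ odd. Thus

$$
M(N+e_y)=M(N)\,\triangle\,\varphi(y).
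$$

Write $M_i=M(N)\cap E_i$. Level $i$ is *open* if $|M_i|\leqslant G_i$, and *jammed* otherwise. If it is open, then $\Pi(M_i|E_i)\leqslant C2^{-(1-\epsilon)b_i}$, which we may assume to be at most $\frac12\wedge(1-\rho/\lambda')$.

If $x\in M_j$ and level $j$ is open, put

$$
Q_N(x,\cdot)=\lambda'\,\Pi(\cdot|E_{j+1})+\frac{\lambda-\lambda'}j\sum_i\delta_{w(M_i)},
$$

where the sum is over those $i\leqslant j$ with $M_i\neq\varnothing$ and $w(M_i)\leqslant2^{b_j/2}$. For other $x$, put $Q_N(x,\cdot)=0$. In all cases $Q_N(x,E)\leqslant\lambda$.

The density of $\Pi Q_N$ with respect to $\Pi$ is at most $CG_j2^{-ab_j+(a-1)b_{j+1}}$ on $E_{j+1}$. At a code, it is at most $C\sum_{j\geqslant i_0}G_j2^{-ab_j/2}$. By the choice of $\epsilon$, both bounds tend to zero as $i_0\to\infty$. So we may assume that $\Pi Q_N\leqslant\frac\lambda2\Pi$.

Choose $y_0$ so that the set $O$ of odd integers $y\geqslant y_0$ has mass less than $1-\lambda$. Let $\Pi_0$ be equal to $\Pi$ on $O$ and to $\eta\Pi$ elsewhere, with $\eta\in(0,1-\lambda]$ chosen so that $\Pi_0(E)=1-\lambda$. As $\Pi Q_N$ is carried by even states, $\Pi-\Pi_0-\Pi Q_N$ is non-negative. We define

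$$
K_N(x,\cdot)=\Pi_0+Q_N(x,\cdot)+\big(\lambda-Q_N(x,E)\big)\frac{\Pi-\Pi_0-\Pi Q_N}{\lambda-\Pi Q_N(E)}.
$$

This Markov kernel leaves $\Pi$ invariant and satisfies (4.1). It satisfies hypothesis 1.1 because its rows dominate $\Pi_0$. Moreover,

$$
\eta\Pi\leqslant K_N(x,\cdot)-Q_N(x,\cdot)\leqslant3\Pi.\tag{5.2}
$$

### (b) Levels are rarely jammed

Call *ideal* the homogeneous Markov chain $(N_t,X_t)$ in which $X_{t+1}$ is drawn from $K_{N_t}(X_t,\cdot)$ and $N_{t+1}=N_t+e_{X_{t+1}}$. Put

$$
\zeta=\epsilon(1-\kappa)/2,\qquad q_i=\exp(-2^{\zeta b_i}).
$$

**Proposition 5.1.** *For the ideal chain with any starting point, there is a time $t_*$ such that level $i$ is jammed at time $t$ with probability at most $2q_i$, for all $t\geqslant t_*$ and all $i\geqslant i_0$.*

We first describe an *attempt* to empty $M_i$. It may be launched at any time when $M_i\neq\varnothing$ and the chain is at a marked state of an open level $l\in\{i,i+1\}$. Let $g=|M_i|\vee G_i$, and let $j$ be the least index with $b_j\geqslant6b_ig$. Since $g\leqslant2^{b_i}$, we have

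$$
\theta^{j-i}\leqslant Cg,\qquad i+1<j\leqslant Cb_i.
$$

The plan is to visit unmarked points of $E_{l+1},\dots,E_j$ in succession, and then the code $w(M_i)$, which empties $M_i$. The attempt *fails* if the chain leaves the plan, all the levels above $i$ having been open from the launch to the start of the offending step.

While these levels are open, each climbing step has conditional probability at least $\rho$ and marks the new position. By (5.1), the last step has conditional probability at least $(\lambda-\lambda')/j$. So the attempt lasts at most $Cb_i$ steps, and

$$
\mathbb P[\text{the attempt does not fail}\mid\text{the past}]\geqslant\rho^{j-i}\,\frac{\lambda-\lambda'}j\geqslant\frac c{b_i\,g^\kappa}.\tag{5.3}
$$

Fix an integer $D>(a-1)\theta+\kappa+2$ and put $T_i=2^{Db_i}$.

**Lemma 5.2.** *Suppose that $t\geqslant T_i$, or that $M_i$ is initially empty. Let $F$ be the event that level $i$ is jammed at time $t$, while all higher levels are open throughout the window $[(t-T_i)^+,t]$. Then $\mathbb P[F]\leqslant q_i$.*

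*Proof.* We cover $F$ by three events, each of probability at most $q_i/3$.

*First case: $M_i$ is never empty in the window.* The window then has full length $T_i$. Cut it into at least $cT_i/b_i$ slots, each long enough for one step followed by an attempt. In each slot, try to step to an unmarked point of $E_{i+1}$ and then to carry out an attempt. Say that the slot fails if $M_i\neq\varnothing$ and all higher levels are open at its start, and either the first step misses or the attempt is launched and fails. By (5.2) and (5.3), the conditional probability that a slot does not fail is at least

$$
c\,2^{-(a-1)b_{i+1}}\,2^{-\kappa b_i}/b_i.
$$

In the present case, all the slots fail on $F$. By the choice of $D$, this has probability at most $\exp(-2^{b_i})\leqslant q_i/3$.

*Second case: some step in the window lands on a code of level $i$ other than the current $w(M_i)$.* The kernel $Q_N$ does not charge such codes. By (5.2), the probability is at most

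$$
CT_i\,2^{-(a-1)G_i}\leqslant q_i/3.
$$

*Third case: neither of these events occurs.* Let $s$ be the last time in the window at which $M_i$ is empty. No code of level $i$ is visited during $(s,t]$. So $M_i$ changes only through visits to $E_i$, by one point at a time, and its size grows from $0$ to more than $G_i$. There are therefore at least $G_i$ times in $(s,t)$ at which the chain is in $M_i$ with level $i$ open, each followed by another visit to $E_i$ by time $t$. On $F$, the attempts launched at the first $G_i$ of these times all fail.

For fixed $s$, the successive launch times are stopping times. Each attempt is decided by the time of the next launch, since a visit to $E_i$ is not in the plan. We can thus apply (5.3) repeatedly, with $g=G_i$. A union bound over $s$ gives a probability of at most

$$
(T_i+1)\exp\big(-cG_i^{1-\kappa}/b_i\big)\leqslant q_i/3.\qquad∎
$$

*Proof of proposition 5.1.* Choose $I$ so that all levels above $I$ are initially unmarked. Put $t_i=\sum_{i\leqslant l\leqslant I}T_l$, which is zero for $i>I$. Fix a horizon $t'$. We show by downward induction on $i$ that level $i$ is jammed at time $t$ with probability at most $2q_i$, for all $t\in[t_i,t']$.

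If $i>I$ and $G_i\geqslant t'$, a jam by time $t'$ requires a wrong code as in the second case above. Since $t'\leqslant T_i$, the claim holds for all such $i$.

Now suppose that it holds for all levels above $i$, and let $t\in[t_i,t']$. Lemma 5.2 applies, and its window is contained in $[t_l,t']$ for every $l>i$. The probability of a jam at level $i$ is therefore at most

$$
q_i+(T_i+1)\sum_{l>i}2q_l\leqslant2q_i,
$$

because $b_{i+1}-b_i\to\infty$. As $t'$ is arbitrary, we can take $t_*=t_{i_0}$. ∎

### (c) End of the proof

Take $i=i_0$ and $A=E_{i+1}$, and consider the ideal chain at a time $t\geqslant t_*$. By proposition 5.1 and (5.2), with probability at least $\frac12\eta\Pi(E_i)-4q_i$, the state $X_{t+1}$ is a marked point of $E_i$ and level $i$ is open at time $t+1$. The next step then enters $A$ with probability at least $\lambda'$. Both $q_i$ and $\Pi(E_{i+1})$ are $o(\Pi(E_i))$, so for $i_0$ large,

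$$
\mathbb P[X_{t+2}\in A]\geqslant\lambda'\big(\tfrac12\eta\Pi(E_i)-4q_i\big)\geqslant2\Pi(A).\tag{5.4}
$$

Let $\Phi$ be the upper limit of the frequency of visits to $A$. Fatou's lemma gives $\mathbb E[\Phi]\geqslant2\Pi(A)$ for the ideal chain, from every starting point.

Now consider the self-interacting chain. Given $\mathcal T_m$, it can be coupled with the ideal chain started from $(N_m,X_m)$ until the first $n\geqslant m$ at which $N(S_n)\neq N_n$. Let $d_m$ be the conditional probability that such an $n$ exists. By (4.2), $\mathbb E[d_m]\to0$. From (5.4) we deduce

$$
\liminf_n\mathbb P[X_n\in A]\geqslant2\Pi(A)-\mathbb E[d_m],\qquad\mathbb E[\Phi\mid\mathcal T_m]\geqslant2\Pi(A)-d_m.
$$

Let $m\to\infty$. The martingale $\mathbb E[\Phi\mid\mathcal T_m]$ converges to $\Phi=\limsup_nS_n(A)$, so both assertions of theorem 1.3(iv) follow. ∎

## Appendix A. Reading the counts from the occupation measure

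**Lemma A 1.** *Under (1.1) and (4.1), the bound (4.2) holds for every initial law.*

*Proof.* We have $N(S_n)=N_n$ as soon as some state has been visited exactly once. Condition on $X_0$. By (4.1), the counts of the odd states $y\geqslant y_0$ among $X_1,\dots,X_n$ have the same joint law as in an independent sample from $\Pi$.

For large $n$, there are at least $cn^\beta$ such states in $[n^\beta,2n^\beta]\setminus\{X_0\}$. For these states, $n\Pi(y)$ is bounded away from zero and infinity. In a sample whose size is Poisson with mean $n$, their counts are independent, and each equals $1$ with probability bounded below. The probability that none equals $1$ is then at most $e^{-cn^\beta}$. The Poisson size equals $n$ with probability at least $c/\sqrt n$, so conditioning on this event proves the bound. ∎

## Appendix B. About the hypotheses

The log-Lipschitz condition in hypothesis 1.2 is stronger than the Lipschitz condition which DM place on $\varpi$. It holds for Gibbs laws $\varpi(m)\propto e^{V_m}\mu$ when $m\mapsto V_m$ is Lipschitz from total variation to the uniform norm. So parts (i) and (ii) of theorem 1.3 remove one assumption of DM in a more special setting, and do not contain their theorem. The lower bounds are unaffected, since they have $\varpi\equiv\Pi$. Two other restrictions cannot be removed.

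*Mixing in one step.* DM only require some power of the kernels to contract. Without continuity this is not enough, even on $\{1,2,3\}$. Let $K(1,2)=1$, and let $K(2,\cdot)$ and $K(3,\cdot)$ be uniform on $\{1,3\}$. Let $K'$ be obtained by exchanging the states $1$ and $2$. Both kernels preserve the uniform law, and their squares have Dobrushin coefficient $\frac12$. Take $K_m=K$ if $m(1)>m(2)$, and $K_m=K'$ otherwise. Started from $1$, the chain alternates between $1$ and $2$ and never visits $3$.

*Discreteness of the target.* Let $\Pi$ be Lebesgue measure on $[0,1]$. Put $K_m(x,\cdot)=(1-\lambda)\Pi+\lambda\delta_0$ if $x$ is an atom of $m$, and $K_m(x,\cdot)=\Pi$ otherwise. These kernels preserve $\Pi$ and have Dobrushin coefficient at most $\lambda$. But $X_n$ is always an atom of $S_n$, so $S_n(\{0\})\to\lambda$. Thus convergence fails for every $\lambda>0$, in agreement with the limit $\beta\to1$ of the threshold $\lambda=1-\beta$.
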